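\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\def\qed{\hfill $\square$}
\def\Nystrom{Nystr{\"o}m }
\def\Nystromm{Nystr{\"o}m}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{The cost of removing the core matrix from generalized \Nystrom approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized \Nystrom method finds a near-optimal rank-$O(r)$ approximation of a dense $m\times n$ matrix, $m\geq n$, in $O(mn\log n+r^3)$ operations. It avoids the usual $nr^2$ term by leaving a core matrix with $O(r^2)$ entries between two outer factors. We show that the saving depends on this core. We consider randomized algorithms in exact real arithmetic that reproduce matrices of rank $r$, as any relative error bound forces them to do, and prove that
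(i) returning two factors $UV^T$, even with $n/2$ columns, is as hard as multiplying an $n\times r$ matrix by an $r\times r$ matrix;
(ii) when $n/r$ is large and at most $mn/4$ numbers are stored, the same is true if one allows a core of any structure with $(1-\delta)r^2$ parameters, whereas $r^2$ parameters suffice to avoid this cost; and
(iii) returning an orthonormal left factor with at most $m/10$ columns is as hard as multiplying an $m\times r$ matrix by an $r\times r$ matrix.
The bounds are sharp in the exponent. With fast matrix multiplication available to both, two-factor methods can always match the exponent of generalized \Nystrom if and only if $\omega=2$. For factors with exactly $r$ columns, a reduction from triangle counting gives a counterpart that allows for roundoff errors.
\end{abstract}

\section{Introduction}
Randomized algorithms such as those of Halko, Martinsson and Tropp~\cite{hmt} and Tropp et al.~\cite{tyuc} approximate a matrix $A\in\R^{m\times n}$, $m\geq n$, by a product $\hat A=UV^T$ of two matrices with $O(r)$ columns. With good probability,
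\begin{equation}\label{eq:rel}
\|A-\hat A\|_F\leq K\|A-A_r\|_F ,
\end{equation}
where $A_r$ is the truncated SVD of rank $r$ and $K$ is a modest constant. After sketching $A$, these algorithms spend on the order of $mr^2$ flops on orthogonalization.

Nakatsukasa~\cite{nak} showed that this step can be skipped. He studied the generalized \Nystrom (GN) approximant
\begin{equation}\label{eq:gn}
\hat A=(AX)\,(Y^T\!AX)^\dagger\,(Y^T\!A),
\end{equation}
a formula that goes back to Clarkson and Woodruff~\cite{cw}, in which $X,Y$ are random sketch matrices with $O(r)$ columns. He gave a stable implementation that factorizes only the small core $Y^T\!AX$ and costs $O(mn\log n+r^3)$.

The absence of orthogonalization is only part of the reason for this low cost. The core is also never multiplied into either neighbor, since that alone would take on the order of $nr^2$ flops. The user inherits the core. This is harmless in a matrix-vector product, but one entry of~\eqref{eq:gn} takes $O(r^2)$ flops to evaluate, against $O(r)$ for an entry of $UV^T$.

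It is not obvious that the compromise is necessary. An algorithm need not obtain $U,V$ by multiplying out~\eqref{eq:gn}. When $A$ has rank $r$, the product is already available as the input. The factors are far from unique, and become more flexible still with oversampling. One might also hope to make the core sparse or otherwise structured by a good choice of sketches. This leads to two questions.
\begin{itemize}
\item Can a low-rank approximation with two factors be computed as fast as GN?
\item If not, can the core at least be made smaller, or the entries cheaper to read?
\end{itemize}
In exact arithmetic, we show that any two-factor algorithm satisfying~\eqref{eq:rel}, for any finite $K$ and with at most $n/2$ columns, contains an algorithm for multiplying an $n\times r$ matrix by an $r\times r$ matrix. For $n\gg r$ and storage at most $mn/4$, so does any algorithm whose core has at most $0.99r^2$ parameters. Under the same storage bound, every way of representing $\hat A$ pays this cost by the time $n$ suitably chosen entries have been read. Thus GN postpones a product that cannot be avoided.

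\emph{Notation}. Throughout, $m\geq n\geq r\geq2$ and $s=\lfloor r/2\rfloor$. The manifold of $m\times n$ matrices of rank exactly $r$ is $\M$. We write $\langle G,A\rangle=\tr(G^T\!A)$ and regard the gradient of a function of $A$ as an $m\times n$ matrix. If $g$ is analytic near the origin, $g_{(j)}$ is the homogeneous part of degree $j$ of its Taylor series. We denote by $\RR(a,b,c)$ the real tensor rank of the trilinear form
\[
\tr(M_1M_2M_3),\qquad M_1\in\R^{a\times b},\quad M_2\in\R^{b\times c},\quad M_3\in\R^{c\times a}.
\]
It is the least number of multiplications in a bilinear algorithm for $M_1M_2$; the classical algorithm uses $abc$. The exponent of square matrix multiplication is $\omega$.

\section{Formats and their cost}\label{sec:model}
\subsection{The model}
An algorithm may use real constants, the operations $+,-,\times,/,\sqrt{\ }$ and sign tests, all exact, and each run is finite. Its random numbers are drawn at the start and then act as constants. An operation is \emph{nonlinear} if it multiplies two quantities that depend on the input, divides by such a quantity, or takes its square root. We let $T$ be the largest number of nonlinear operations in any run. Our lower bounds are on $T$, so they hold even if all sketching is free.

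The output is a list $z$ of at most $S$ computed numbers, which represents $\hat A=F(z)$. The \emph{format} $F$ is any real-analytic matrix-valued map on an open set containing $z$, and $S$ is its \emph{storage}. We allow $F$ to depend on the random numbers and on the outcomes of the tests. Sketch matrices, pivot indices and sparsity patterns therefore take no storage.

A format has a \emph{core of $w$ parameters} if the stored numbers can be split as $z=(y,\theta)$, $\theta\in\R^w$, so that $F(y,\theta)$ is a polynomial of degree at most two in $y$ for each fixed $\theta$. The main example is
\[
\hat A=U\,W(\theta)\,V^T,
\]
where $y$ lists the entries of $U$ and $V$. Here $W(\theta)$ could be diagonal, sparse, Toeplitz, a product of butterfly matrices, or the inverse of any of these. GN has $w=O(r^2)$. The formats with $w=0$ include $UV^T$, low-rank plus sparse matrices, and hierarchical matrices whose blocks have two factors each.

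We say that an algorithm \emph{reproduces rank $r$} if, for some value of its random numbers, $\hat A=A$ on a subset of $\M$ of positive volume. This is our only accuracy assumption in Sections~\ref{sec:two}--\ref{sec:orth}. By Fubini's theorem, it holds if~\eqref{eq:rel} is satisfied with positive probability for each $A\in\M$. The value of $K$ and the choice of norm do not matter.

\subsection{Summary of results}
Table~\ref{tab} lists the lower bounds. They are unconditional inequalities between $T$ and the rank of matrix multiplication. Section~\ref{sec:sharp} shows that their exponents are attained, and derives the following consequences.
\begin{itemize}
\item Suppose $\omega>2$, and let $m=n=\lceil r^{\omega/2}\rceil$. With fast matrix multiplication GN takes $n^{2+o(1)}$ operations. Two factors with at most $n/2$ columns require $n^{2+(\omega-2)/3-o(1)}$.
\item Reducing the core from $r^2$ to $r^2-d$ parameters, while reproducing rank $r$, costs as much as multiplying an $n\times\sqrt d$ matrix by a $\sqrt d\times\sqrt d$ matrix. This holds up to a factor $r^{o(1)}$, when $n\gg r$ and $d$ are fixed powers of $r$ and $S\leq mn/4$.
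\end{itemize}

\begin{table}[htbp]
\centering
\caption{Cost of reproducing rank $r$, for large $r$ and $n/r$, factors with $O(r)$ columns, storage $O(mr)$ and fixed $\delta>0$. The third column is the classical flop count, after sketching, for obtaining the output from~\eqref{eq:gn}.}
\label{tab}
\small
\begin{tabular}{l|c|c|c}
output & lower bound & classical flops & Theorem\\\hline
GN, core of $O(r^2)$ parameters & -- & $O(r^3)$ & \\
two factors $UV^T$ & $\Omega(\RR(n,r,r))$ & $O(nr^2)$ & \ref{thm:two}\\
any format, then $n$ entries of $\hat A$ & $\Omega(\RR(n,r,r))$ & $O(nr^2)$ & \ref{thm:entries}\\
core of $(1-\delta)r^2$ parameters & $\Omega(\RR(n,r,r))$ & $O(nr^2)$ & \ref{thm:core}\\
$QV^T$ with $Q^TQ=I$ & $\Omega(\RR(m,r,r))$ & $O(mr^2)$ & \ref{thm:orth}
\end{tabular}
\end{table}

\subsection{Related studies}
The accuracy of GN is well understood, with sharp upper and lower bounds due to Epperly and Webber~\cite{ew}. The sketching cost is within a logarithm of optimal; see Cama\~no et al.~\cite{cemt}. The cost of forming factors has remained. The running time listed in~\cite{cemt} for GN includes $(m+n)r^2$, and the low-rank algorithm of Chepurko et al.~\cite{cckw} has a term $(m+n)r^{\omega-1}$. We know of no earlier lower bound that accounts for such terms in two-factor approximation.

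The closest work is that of B\"urgisser, Karpinski and Lickteig~\cite{bkl}; see also~\cite[Ch.~16]{bcs}. They use computation trees and differentiation to show that several problems with nonunique solutions are as hard as square matrix multiplication. These include finding a kernel or an orthogonal basis, and replacing three square matrices by two with the same product. Our approach belongs to this tradition, which rests on ideas of Strassen~\cite{str} and Baur and Strassen~\cite{bs}. The new difficulties are that the product itself is given, that the algorithm need only work on a set of measure zero in $\R^{m\times n}$, and that we allow heavy oversampling and a core.

Andrews~\cite{and} proved that every nonzero polynomial vanishing on $\M$ needs $r^{\omega-o(1)}$ multiplications. This bound does not grow with $n$, and it is at the level of the work that GN does on its core. We obtain growth with $n$ by using the rank of the gradient of the vanishing function.

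Musco and Woodruff~\cite{mw} reduce matrix multiplication to low-rank approximation of kernel matrices. There the matrix is given implicitly, and the reduction itself spends $nr^{\omega-1}$ operations. Triangle problems were used by Musco et al.~\cite{mnsuw} to show that spectral sums are hard to approximate, and we use them similarly in Section~\ref{sec:fp}.

\section{Two factors}\label{sec:two}
A direct reduction would have to build an input of rank $r$, which is itself a matrix multiplication. We instead fix one path of the algorithm and run it on nearby matrices of \emph{higher} rank, for which it was not designed. The output is then wrong, but the leading term of the error is a product of three matrices that we can choose.

\subsection{Key facts}
We use the following standard facts~\cite[Ch.~14--15]{bcs},~\cite{lr}.
\begin{itemize}
\item $\RR(a,b,c)$ is symmetric and nondecreasing in its arguments, is at most $abc$, and satisfies
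\begin{equation}\label{eq:sub}
\RR(aa',bb',cc')\leq\RR(a,b,c)\,\RR(a',b',c').
\end{equation}
In particular, changing the arguments by constant factors changes $\RR$ by at most a constant factor.
\item For $\nu\geq1$ there is an exponent $\omega(\nu)$ with $\RR(\lceil r^\nu\rceil,r,r)=r^{\omega(\nu)+o(1)}$. A matrix product with these three dimensions, in any order, can be computed with $r^{\omega(\nu)+o(1)}$ operations in total. We have $\omega(1)=\omega$ and
\begin{equation}\label{eq:omega}
\tfrac13(\nu+2)\,\omega\leq\omega(\nu)\leq\omega+\nu-1 .
\end{equation}
\end{itemize}

\subsection{Lemmas}
A \emph{program} is an algorithm without tests or randomness. It is \emph{regular} at an input if all its divisors are nonzero and all its radicands are positive there. Every computed quantity is then analytic near that input.

\begin{lemma}\label{lem:freeze}
Suppose an algorithm reproduces rank $r$. Then there exist $A_0\in\M$, one of the algorithm's formats $F$, and a program $A\mapsto z(A)$ with at most $T$ nonlinear operations, regular at $A_0$, such that $F(z(A))=A$ for all $A\in\M$ near $A_0$.
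\end{lemma}
{\sc proof.}
Fix the random numbers so that the output is exact on a set of positive volume. Classify the inputs in this set by the path taken, and by which radicands on that path are zero. There are countably many classes, so one class $\mathcal C$ has positive volume. Delete the tests from its path and replace each square root of zero by the constant $0$. The resulting program is regular and exact at every point of $\mathcal C$.

Choose $A_0\in\mathcal C$ such that each of its neighborhoods meets $\mathcal C$ in positive volume. Such a point exists, as otherwise $\mathcal C$ would be a countable union of null sets. On a small connected neighborhood of $A_0$ in $\M$, the analytic map $A-F(z(A))$ vanishes on a set of positive volume. It therefore vanishes identically there.
\qed

\medskip
The next lemma is a version of Strassen's power series argument~\cite{str}.

\begin{lemma}\label{lem:ideal}
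Consider a program with at most $T$ nonlinear operations. Suppose its inputs are affine functions of a vector $x$, and that it is regular at $x=0$. Then there are linear forms $\phi_t,\psi_t$ in $x$, $1\leq t\leq T$, such that the ideal $J\subset\R[x]$ generated by the products $\phi_t\psi_t$ has the following properties.
\begin{enumerate}
\item[(i)] $g_{(j)}\in J$ for every computed quantity $g$ and every $j\geq2$.
\item[(ii)] $f_{(3)}\in J$ for every polynomial $f$ of degree at most two in the inputs and computed quantities.
\item[(iii)] Let $x=(M_1,M_2,M_3)$, with sizes $a\times b$, $b\times c$, $c\times a$. If a cubic form in $J$ has trilinear part $\tr(M_1M_2M_3)$, then $\RR(a,b,c)\leq4T$.
\end{enumerate}
\end{lemma}
{\sc proof.}
Property (i) holds for inputs and constants, and is preserved by linear combinations. We add one generator for each nonlinear operation on earlier quantities $u,v$.

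For $g=uv$, add $u_{(1)}v_{(1)}$. When $j\geq2$, each term of $g_{(j)}=\sum_iu_{(i)}v_{(j-i)}$ either is this generator or has a factor of degree at least two, which lies in $J$.

For $g=u/v$, add $g_{(1)}v_{(1)}$. For $g=\sqrt u$, add $g_{(1)}^2$. In these two cases we have, respectively,
\[
v_{(0)}g_{(j)}=u_{(j)}-\sum_{i=0}^{j-1}g_{(i)}v_{(j-i)},\qquad
2g_{(0)}g_{(j)}=u_{(j)}-\sum_{i=1}^{j-1}g_{(i)}g_{(j-i)}\qquad(j\geq2).
\]
The constants on the left are nonzero by regularity, so (i) follows by induction on $j$.

For (ii), each term of $(uv)_{(3)}$ has a factor of degree at least two.

For (iii), write the cubic form as $\sum_t\phi_t\psi_t\chi_t$ with linear forms $\chi_t$. The identity
\[
24\,\phi\psi\chi=\sum_{\sigma,\tau=\pm1}\sigma\tau\,(\phi+\sigma\psi+\tau\chi)^3
\]
expresses it as a combination of $4T$ cubes. The trilinear part of $(l_1(M_1)+l_2(M_2)+l_3(M_3))^3$ is $6\,l_1l_2l_3$, which has tensor rank at most one.
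\qed

\medskip
The third lemma finds a matrix product inside any function that vanishes on $\M$ and has a gradient of high rank.

\begin{lemma}\label{lem:schur}
Let $h$ be analytic near $A_0\in\M$ and vanish on $\M$ near $A_0$. Suppose $\nabla h(A_0)$ has rank at least $k\geq1$. Then there is a linear map $\Delta$ from triples $(B,Z,C)\in\R^{k\times r}\times\R^{r\times r}\times\R^{r\times k}$ to $\R^{m\times n}$ with the following property. On every linear space of triples on which $BC=0$ identically,
\begin{equation}\label{eq:cubic}
h(A_0+\Delta(B,Z,C))=\tr(BZC)+\mbox{terms of degree at least four}.
\end{equation}
\end{lemma}
{\sc proof.}
Fixed invertible changes of basis on the two sides preserve $\M$ and the rank of the gradient. We may thus assume $A_0=\diag(I_r,0)$, and partition $A$ conformally. Let
\[
\Sigma=A_{22}-A_{21}A_{11}^{-1}A_{12}.
\]
Near $A_0$, the blocks $A_{11},A_{12},A_{21},\Sigma$ are analytic coordinates in which $\M$ is given by $\Sigma=0$. Hence $h(A)=\langle\Gamma(A),\Sigma\rangle$ for an analytic matrix function $\Gamma$, and $\nabla h(A_0)=\diag(0,\Gamma(A_0))$. By the rank assumption there are $L_1,L_2$ with $L_1^T\Gamma(A_0)L_2=I_k$. Set
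\[
\Delta(B,Z,C)=\begin{bmatrix}Z&CL_2^T\\L_1B&0\end{bmatrix}.
\]
At $A_0+\Delta$ we have $\Sigma=-L_1B(I+Z)^{-1}CL_2^T$. If $BC=0$, this equals $L_1BZCL_2^T$ plus terms of degree at least four. Finally, $\langle\Gamma(A_0),L_1BZCL_2^T\rangle=\tr(BZC)$.
\qed

\medskip
The simplest space with $BC=0$ is
\begin{equation}\label{eq:simple}
B=\begin{bmatrix}M_1&0\end{bmatrix},\qquad
Z=\begin{bmatrix}0&M_2\\0&0\end{bmatrix},\qquad
C=\begin{bmatrix}0\\M_3\end{bmatrix},
\end{equation}
with $M_1\in\R^{k\times s}$, $M_2\in\R^{s\times s}$, $M_3\in\R^{s\times k}$, padded with zeros if $r$ is odd. On this space $\tr(BZC)=\tr(M_1M_2M_3)$. The pattern is that of the classical reduction of multiplication to inversion~\cite[Ch.~16]{bcs}.

\subsection{The lower bound}
\begin{theorem}\label{thm:two}
Suppose an algorithm reproduces rank $r$ in the format $UV^T$, where $U$ and $V$ have at most $p<n$ columns. Then
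\[
T\geq\tfrac14\RR(n-p,s,s).
\]
\end{theorem}
{\sc proof.}
Take $A_0$ and the program $U(A),V(A)$ from Lemma~\ref{lem:freeze}. Since $m\geq n$, there is $G\in\R^{m\times n}$ of rank $k=n-p$ with $G^TU(A_0)=0$ and $GV(A_0)=0$. Define
\begin{equation}\label{eq:h}
h(A)=\langle G,\,A-U(A)V(A)^T\rangle .
\end{equation}
This function vanishes on $\M$ near $A_0$. By the product rule and the choice of $G$, we have $\nabla h(A_0)=G$.

Run the program on $A_0+\Delta(B,Z,C)$, with $\Delta$ from Lemma~\ref{lem:schur} and the triple~\eqref{eq:simple}. Then $h_{(3)}=\tr(M_1M_2M_3)$. As $h$ has degree two in the inputs and computed quantities, Lemma~\ref{lem:ideal}(ii) and (iii) give the result.
\qed

\medskip
In words, oversampling does not help by more than a constant factor until the factors are almost as large as $A$. The proof also shows how GN escapes. A product of three factors has a cubic term in which each factor contributes its linear part, and this term costs the algorithm nothing.

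\subsection{Positive semidefinite matrices}
The classical \Nystrom approximant $AX(X^T\!AX)^\dagger(AX)^T$ also has a core. Positive semidefiniteness does not make it easier to remove.

\begin{theorem}
Suppose an algorithm for symmetric $n\times n$ inputs returns $U,V$ with at most $p<n/2$ columns. Suppose that, for some value of its random numbers, $UV^T=A$ on a set of positive volume in the manifold of positive semidefinite matrices of rank $r$. Then $T\geq\frac14\RR(n-2p,s,s)$.
\end{theorem}
{\sc proof.}
We work in the space of symmetric matrices, where the proof of Lemma~\ref{lem:freeze} is unchanged. Define $h$ by~\eqref{eq:h}, with $G$ an orthogonal projector of rank $k=n-2p$ that annihilates $U(A_0)$ and $V(A_0)$. Again $\nabla h(A_0)=G$.

After a congruence, $A_0=\diag(I_r,0)$. As in Lemma~\ref{lem:schur}, $h=\langle\Gamma,\Sigma\rangle$, where now $\Gamma$ is symmetric and $\Gamma(A_0)$ is positive semidefinite of rank $k$. Choose $L$ with $L^T\Gamma(A_0)L=I_k$, and take
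\[
A_{11}=\begin{bmatrix}I&M_2\\M_2^T&I\end{bmatrix},\qquad
A_{21}=A_{12}^T=L\begin{bmatrix}M_1&M_3^T\end{bmatrix},\qquad A_{22}=0.
\]
If $r$ is odd, append a diagonal entry $1$ to $A_{11}$ and a zero column to $A_{21}$. Up to terms of degree at least four,
\[
\Sigma=L\big(-M_1M_1^T-M_3^TM_3+M_1M_2M_3+(M_1M_2M_3)^T\big)L^T .
\]
The first two terms are quadratic in $M_1$ or in $M_3$, so they do not contribute to the trilinear part of $h$. That part is therefore $2\tr(M_1M_2M_3)$. Apply Lemma~\ref{lem:ideal} to $h/2$.
\qed

\section{Other formats}\label{sec:formats}
We now drop the assumption that the output is a factorization, and ask only that it save storage. For an integer $1\leq k\leq n$, the condition is
\begin{equation}\label{eq:S}
S<(m-k+1)(n-k+1).
\end{equation}
For example, $S\leq mn/4$ allows $k=\lceil n/2\rceil$, and $S\leq(1-\delta)mn$ allows $k=\lceil\delta n/2\rceil$.

\subsection{Reading entries}
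\begin{lemma}\label{lem:grad}
In the setting of Lemma~\ref{lem:freeze}, assume~\eqref{eq:S}. Then there is a matrix $G$ with at most $k$ nonzero entries such that the gradient of
\[
h(A)=\langle G,\,A-F(z(A))\rangle
\]
at $A_0$ has rank at least $k$.
\end{lemma}
{\sc proof.}
Let $H_{ij}$ be the gradient at $A_0$ of the $(i,j)$ entry of $A-F(z(A))$. The Jacobian of $F\circ z$ has rank at most $S$, so the $H_{ij}$ span a subspace of $\R^{m\times n}$ of codimension at most $S$.

Suppose $H$ has rank $t<k$ and is a combination of at most $t$ of the $H_{ij}$; initially $H=0$. In its singular vector bases, $H=\diag(D,0)$ with $D\in\R^{t\times t}$ invertible. The matrices whose trailing block vanishes in these bases form a subspace of codimension $(m-t)(n-t)>S$. Some $H_{ij}$ therefore has a nonzero trailing block $D'$. The Schur complement of the leading block of $H+\epsilon H_{ij}$ is $\epsilon D'+O(\epsilon^2)$, so this matrix has rank greater than $t$ for small $\epsilon\neq0$. After at most $k$ such steps the rank is at least $k$. The coefficients used are the entries of $G$.
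\qed

\medskip
Let $T_k$ bound the cost of reading $k$ entries. Precisely, for every output $z$ with format $F$, and every set of at most $k$ positions, we require a program with at most $T_k$ nonlinear operations that is regular at $z$ and computes those entries of $F$ near $z$. One can always take $T_k\leq kT_1$.

\begin{theorem}\label{thm:entries}
Suppose an algorithm reproduces rank $r$ in any format satisfying~\eqref{eq:S}. Then
\[
T+T_k\geq\tfrac14\RR(k,s,s).
\]
\end{theorem}
{\sc proof.}
The function $h$ of Lemma~\ref{lem:grad} vanishes on $\M$ near $A_0$. It is computed by a program with at most $T+T_k$ nonlinear operations that is regular at $A_0$. Apply Lemma~\ref{lem:schur} with~\eqref{eq:simple}, and then Lemma~\ref{lem:ideal}.
\qed

\medskip
A two-factor method meets this bound through $T$. GN meets it through $T_k=O(\RR(k,r,r))$, by multiplying $k$ rows of $AX$ by the core.

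\subsection{Subspaces of matrices}
To treat a small core, we will perturb $A_0$ only in directions that leave the core unchanged to first order. The next lemma will show that these directions still contain a large matrix product.

\begin{lemma}\label{lem:sub}
\begin{enumerate}
\item[(i)] Let $\E\subset\R^{a\times k}$ be a subspace of codimension at most $e$. There exist $P\in\R^{\lceil a/2\rceil\times a}$ and a set $\mathcal K$ containing all but at most $2e/a$ column indices, such that the columns of $PZ$ indexed by $\mathcal K$ can be prescribed arbitrarily by a choice of $Z\in\E$.
\item[(ii)] Let $\E\subset\R^{r\times r}$ be a subspace of dimension $e\geq2$. There exist positive integers $a,c$ and matrices $P\in\R^{a\times r}$, $N\in\R^{r\times c}$ such that
\[
PN=0,\qquad P\E N=\R^{a\times c},\qquad a+c\leq r,\qquad ac\geq\frac{e}{12\ln(4r^2/e)} .
\]
\end{enumerate}
\end{lemma}
{\sc proof.}
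In both cases, let $\E^{(j)}$ be the space of $j$th columns of those $Z\in\E$ whose first $j-1$ columns vanish. The dimensions $e_j=\dim\E^{(j)}$ sum to $\dim\E$.

Given $t\geq1$, let $\mathcal K_t=\{j:e_j\geq t\}$. A generic matrix $P$ with $t$ rows maps $\E^{(j)}$ onto $\R^t$ for every $j\in\mathcal K_t$. The columns of $PZ$ indexed by $\mathcal K_t$ can then be prescribed arbitrarily. Indeed, go through $\mathcal K_t$ in increasing order, and correct column $j$ by adding an element of $\E$ whose earlier columns vanish.

For (i), take $t=\lceil a/2\rceil$. Each $j\notin\mathcal K_t$ contributes $a-e_j>a/2$ to the codimension of $\E$.

For (ii), let $\rho=\max_t t|\mathcal K_t|$, so that $2\leq\rho\leq r^2$. The $i$th largest of the $e_j$ is at most $\min(r,\rho/i)$. Thus
\begin{equation}\label{eq:harm}
e\leq\int_0^r\min(r,\rho/x)\,dx=\rho\,\big(1+\ln(r^2/\rho)\big).
\end{equation}
Since $1+\ln x\leq2\sqrt x$, this gives $e\leq2r\sqrt\rho$, that is, $r^2/\rho\leq(2r^2/e)^2$. Substituting into~\eqref{eq:harm} yields $e\leq2\rho\ln(4r^2/e)$.

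The maximizing $t$ provides $P_0,N_0$ with $P_0\E N_0=\R^{a_0\times c_0}$, where $a_0c_0=\rho$ and $a_0,c_0\leq r$. By transposition we may assume $a_0\geq c_0$, so $a_0\geq2$. Put $a=\lfloor a_0/2\rfloor$ and $c=\lceil c_0/2\rceil$. Then $a+c\leq a_0$ and $ac\geq\rho/6$. Let $N$ consist of the first $c$ columns of $N_0$. Choose $P'\in\R^{a\times a_0}$ of full row rank with $P'P_0N=0$, and take $P=P'P_0$.
\qed

\subsection{Shrinking the core}
If the leading $r\times r$ block of $A\in\M$ is invertible, then
\begin{equation}\label{eq:cross}
A=\begin{bmatrix}A_{11}\\A_{21}\end{bmatrix}A_{11}^{-1}\begin{bmatrix}A_{11}&A_{12}\end{bmatrix}.
\end{equation}
This is GN with coordinate sketches. With $\theta=A_{11}$ it has a core of exactly $r^2$ parameters, and $T=0$. Forming the inverse explicitly would add only $O(r^3)$. The following theorem shows that $r^2$ is the threshold.

\begin{theorem}\label{thm:core}
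Suppose an algorithm reproduces rank $r$ in a format that satisfies~\eqref{eq:S} and has a core of at most $r^2-d$ parameters, where $2\leq d\leq r^2$. Let $\Lambda=\ln(4r^2/d)$ and assume $k>24\Lambda r$. Then there are positive integers $\alpha,\gamma\leq r$ such that
\[
T\geq\tfrac14\RR\big(k-\lfloor24\Lambda r\rfloor,\alpha,\gamma\big),\qquad \alpha\gamma\geq\frac{d}{48\Lambda}.
\]
\end{theorem}
{\sc proof.}
Take the program $z(A)=(y(A),\theta(A))$ from Lemma~\ref{lem:freeze}, the function $h$ from Lemma~\ref{lem:grad}, and the map $\Delta$ from Lemma~\ref{lem:schur}. Write the linear part of $\theta(A_0+\Delta(B,Z,C))$ as
\[
\Theta_1(B)+\Theta_2(Z)+\Theta_3(C)\in\R^w,\qquad w\leq r^2-d .
\]
We construct a space of triples on which both this expression and $BC$ vanish.

\emph{The middle matrix.}
Let $\E_2=\ker\Theta_2$ and $e=\dim\E_2\geq d$. The range of $\Theta_2$ has codimension $w-(r^2-e)\leq e$ in $\R^w$. Lemma~\ref{lem:sub}(ii) gives $P,N$ with
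\begin{equation}\label{eq:PN}
PN=0,\qquad P\E_2N=\R^{a\times c},\qquad a+c\leq r,\qquad ac\geq e/(12\Lambda).
\end{equation}

\emph{The outer matrices.}
We will take $B=\tilde BP$ and $C=N\tilde C$, so that $BC=0$. We restrict $\tilde B$ and $\tilde C$ to
\[
\E_1=\{\tilde B\in\R^{k\times a}:\Theta_1(\tilde BP)\in\range\Theta_2\},\quad
\E_3=\{\tilde C\in\R^{c\times k}:\Theta_3(N\tilde C)\in\range\Theta_2\}.
\]
Each has codimension at most $e$. Put $\alpha=\lceil a/2\rceil$, $\gamma=\lceil c/2\rceil$, $b_1=\lfloor2e/a\rfloor$ and $b_3=\lfloor2e/c\rfloor$. By~\eqref{eq:PN},
\begin{equation}\label{eq:sizes}
\alpha\gamma\geq\frac{d}{48\Lambda},\qquad b_1+b_3\leq\frac{2e(a+c)}{ac}\leq24\Lambda r .
\end{equation}
Lemma~\ref{lem:sub}(i) and its transpose give $P_1\in\R^{\alpha\times a}$ and $P_3\in\R^{\gamma\times c}$ with the following properties. Some $k-b_1$ rows of $\tilde BP_1^T$ can be prescribed by a choice of $\tilde B\in\E_1$. Some $k-b_3$ columns of $P_3\tilde C$ can be prescribed by a choice of $\tilde C\in\E_3$.

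We must keep the remaining rows and columns from meeting in the trace. Partition $\{1,\ldots,k\}$ into sets $\mathcal I,\mathcal I_1,\mathcal I_3$ of sizes $k'=k-b_1-b_3$, $b_1$ and $b_3$. Consider two conditions on an invertible matrix $D\in\R^{k\times k}$:
\begin{enumerate}
\item[(a)] the rows of $D\tilde BP_1^T$ outside $\mathcal I_1$ can be prescribed, with $\tilde B\in\E_1$;
\item[(b)] the columns of $P_3\tilde CD^{-1}$ outside $\mathcal I_3$ can be prescribed, with $\tilde C\in\E_3$.
\end{enumerate}
Each says that a linear map depending rationally on $D$ is onto, and each holds for some permutation matrix. Hence both hold for generic $D$. Fix such a $D$.

Let $M_1\in\R^{k'\times\alpha}$, $M_2\in\R^{\alpha\times\gamma}$ and $M_3\in\R^{\gamma\times k'}$ be variable. By (a), (b) and~\eqref{eq:PN}, there are linear maps $\tilde B(M_1)\in\E_1$, $\tilde Z(M_2)\in\E_2$ and $\tilde C(M_3)\in\E_3$ such that
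\begin{itemize}
\item $D\tilde BP_1^T$ equals $M_1$ in the rows $\mathcal I$ and is zero in the rows $\mathcal I_3$,
\item $P\tilde ZN=P_1^TM_2P_3$,
\item $P_3\tilde CD^{-1}$ equals $M_3$ in the columns $\mathcal I$ and is zero in the columns $\mathcal I_1$.
\end{itemize}
Only the indices in $\mathcal I$ then contribute to the trace, and
\begin{equation}\label{eq:trace}
\tr(B\tilde ZC)=\tr\big((D\tilde BP_1^T)\,M_2\,(P_3\tilde CD^{-1})\big)=\tr(M_1M_2M_3).
\end{equation}

\emph{Holding the core fixed.}
By the definition of $\E_1$ and $\E_3$, there is a linear map $Z'(M_1,M_3)$ with $\Theta_2(Z')=-\Theta_1(B)-\Theta_3(C)$. Run the program on
\[
A_0+\Delta(B,\tilde Z+Z',C),
\]
and let $J$ be the ideal of Lemma~\ref{lem:ideal} in the variables $M_1,M_2,M_3$. Write $\theta_0=\theta(A_0)$. By construction $\theta-\theta_0$ has no constant or linear part, so all its homogeneous parts lie in $J$ by Lemma~\ref{lem:ideal}(i). The same is true of $F(y,\theta)-F(y,\theta_0)$, whose entries are combinations of those of $\theta-\theta_0$ with analytic coefficients. Since $F(y,\theta_0)$ has degree at most two in $y$, Lemma~\ref{lem:ideal}(ii) now gives $h_{(3)}\in J$.

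On the other hand, \eqref{eq:cubic} and~\eqref{eq:trace} give
\[
h_{(3)}=\tr(M_1M_2M_3)+\tr(BZ'C).
\]
The last term does not involve $M_2$, so it has no trilinear part. Lemma~\ref{lem:ideal}(iii) yields $\RR(k',\alpha,\gamma)\leq4T$, and~\eqref{eq:sizes} completes the proof.
\qed

\medskip
Suppose in particular that $d\geq\delta r^2$, $S\leq mn/4$ and $n\geq96r\ln(4/\delta)$. With $k=\lceil n/2\rceil$, the first argument of $\RR$ is at least $n/4$. Since $\alpha,\gamma\leq r$, both are at least $\delta r/(48\ln(4/\delta))$. Hence $T=\Omega(\RR(n,r,r))$, with a constant depending only on $\delta$. In words, removing one percent of the core in~\eqref{eq:cross} already incurs the lower bound for removing all of it, up to a constant.

\section{Orthonormal factors}\label{sec:orth}
The core can be merged into the shorter outer factor, which is why the bounds so far involve $n$. An orthonormal basis for the column space brings in the larger dimension $m$. This is so even if the basis is oversampled and no right factor is requested.

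\begin{theorem}\label{thm:orth}
Suppose an algorithm returns a matrix $Q$ with at most $p<m/5$ columns. Suppose that, for some value of its random numbers, $Q^TQ=I$ and $QQ^T\!A=A$ on a subset of $\M$ of positive volume. Then
\[
T\geq\tfrac12\RR\big(m-5p,s,\lceil s/2\rceil\big).
\]
\end{theorem}
{\sc proof.}
The proof of Lemma~\ref{lem:freeze} gives a program, regular at some $A_0\in\M$, for which both identities hold on $\M$ near $A_0$. Decreasing $p$ if necessary, let $Q$ have exactly $p$ columns. After fixed orthogonal changes of basis, $Q(A_0)=[I_p,0]^T$ and $A_0=[I_r,0]^TV^T$, where $V\in\R^{n\times r}$ has full rank. Use the inputs
\[
A=\Phi V^T\in\M,\qquad \Phi=\begin{bmatrix}I_r\\0\\B\end{bmatrix},\qquad B\in\R^{(m-p)\times r}.
\]
We have $\Phi=Q(Q^T\Phi)$, and $Q^T\Phi=[I_r,0]^T$ at $B=0$. Comparing linear terms in the last $m-p$ rows shows that the first $r$ columns of $Q_{(1)}$ are $[H(B)^T,B^T]^T$, for some linear map $H(B)\in\R^{p\times r}$. The quadratic part of $Q^TQ=I$ is
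\[
Q_{(1)}^TQ_{(1)}=-Q_{(0)}^TQ_{(2)}-Q_{(2)}^TQ_{(0)} .
\]
By Lemma~\ref{lem:ideal}(i), every entry of $B^TB+H^TH$ is therefore a linear combination of the $T$ products $\phi_t\psi_t$.

Take $B=[B_1,B_2]$ with blocks of $s$ columns, followed by a zero column if $r$ is odd. Let $H_1,H_2$ be the corresponding blocks of $H$. Restrict $B_1$ to the subspace on which $H_1([B_1,0])=H_2([B_1,0])=0$, which has codimension at most $2ps$. The $(1,2)$ block of $B^TB+H^TH$ is then $B_1^TB_2$ plus a term that depends only on $B_2$.

By Lemma~\ref{lem:sub}(i), transposed, there is $P\in\R^{\lceil s/2\rceil\times s}$ such that some $m-5p$ rows of $B_1P^T$ can be prescribed. Choose $B_1$ linearly in a variable matrix $M_1$ so that these rows equal $M_1$. Let $B_2$ equal a variable matrix $M_2$ in the same rows and zero elsewhere. Then $PB_1^TB_2=M_1^TM_2$.

The entries of $M_1^TM_2$ are thus combinations of the bilinear parts of the $\phi_t\psi_t$. Each bilinear part is a sum of two products of a linear form in $M_1$ with a linear form in $M_2$. This is a bilinear algorithm for $M_1^TM_2$ with $2T$ multiplications.
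\qed

\section{Roundoff errors and sparse matrices}\label{sec:fp}
The preceding proofs differentiate an exact computation. They do not apply to an algorithm that attains~\eqref{eq:rel} only up to roundoff errors. When the factors have exactly $r$ columns, the pattern~\eqref{eq:simple} gives a direct reduction that assumes nothing about how the algorithm works.

Let $r=2s<n$, and consider a tripartite graph with parts of sizes $n-r$, $s$ and $s$. Its edges are described by zero-one matrices $M_1,M_2,M_3$ of sizes $(n-r)\times s$, $s\times s$ and $s\times(n-r)$. It has $\tr(M_1M_2M_3)$ triangles. Given an integer $K\geq1$, put $\beta=1/(30Kn^4)$ and
\[
A=\begin{bmatrix}I_s&M_2/n&0\\0&I_s&\beta M_3/n\\\beta M_1/n&0&0\end{bmatrix}\in\R^{n\times n}.
\]
This matrix has at most $nr$ nonzero entries. After scaling by $30Kn^5$, they are integers with $O(\log(Kn))$ bits.

\begin{theorem}
Let $U,V\in\R^{n\times r}$ be any matrices with
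\[
\|A-UV^T\|_2\leq K\|A-A_r\|_F+(60Kn^4)^{-2}\|A\|_2 .
\]
Then the number of triangles is the integer nearest to $-n^3\beta^{-2}\sum_{i>r}(UV^T)_{ii}$. It can thus be found from $U,V$ with $O(nr)$ further arithmetic operations.
\end{theorem}
{\sc proof.}
Partition $A$ and $\hat A=UV^T$ with leading blocks of size $r\times r$. As $\|M_2/n\|_2\leq1/2$, we have $\|A_{11}^{-1}\|_2\leq2$. Also $\|A_{12}\|_F,\|A_{21}\|_F\leq\beta$ and $\|A\|_2\leq2$, and
\[
A_{21}A_{11}^{-1}A_{12}=-\beta^2n^{-3}M_1M_2M_3 .
\]
Placing this matrix in the trailing block of $A$ gives a matrix of rank $r$, so $\|A-A_r\|_F\leq\beta^2/2$. Hence $\epsilon:=\|A-\hat A\|_2\leq K\beta^2\leq\beta\leq1/4$.

It follows that $\|\hat A_{11}^{-1}\|_2\leq4$, $\|\hat A_{11}^{-1}-A_{11}^{-1}\|_2\leq8\epsilon$ and $\|\hat A_{12}\|_2\leq2\beta$. Since $\hat A$ has rank at most $r$, we have $\hat A_{22}=\hat A_{21}\hat A_{11}^{-1}\hat A_{12}$. Replacing these three factors one at a time, from the left, gives
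\[
\|\hat A_{22}+\beta^2n^{-3}M_1M_2M_3\|_2\leq8\epsilon\beta+16\epsilon\beta^2+2\epsilon\beta\leq14K\beta^3 .
\]
Taking traces, $|n^3\beta^{-2}\tr\hat A_{22}+\tr(M_1M_2M_3)|\leq14Kn^4\beta<1/2$.
\qed

\medskip
We do not have a counterpart of this theorem that allows oversampling. The matrix above has rank at most $3r/2$, and an exact factorization with that many columns can be written down directly.

\section{Sharpness}\label{sec:sharp}
Fix $\mu\geq\nu>1$, let $m=\lceil r^\mu\rceil$ and $n=\lceil r^\nu\rceil$, and let $r\to\infty$.

\subsection{Optimal exponents}
We use the following result of~\cite[Thms.~1.3 and 1.7]{cemt}. There are sparse random sketches $X,Y$ with $O(r)$ columns and $O(\log r)$ nonzeros per row such that, for every $A$, the approximant~\eqref{eq:gn} satisfies~\eqref{eq:rel} with probability at least $4/5$ and an absolute constant $K=K_0$.

\begin{theorem}\label{thm:exp}
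Fix $K\geq K_0$ and $0<\delta\leq1$. Consider algorithms with storage $O(mr)$ that satisfy~\eqref{eq:rel} with probability at least $4/5$ on every input. Count all operations, including reading an entry of $A$.
\begin{enumerate}
\item[(i)] GN can be computed with at most $r^{\max(\mu+\nu,\,\omega)+o(1)}$ operations.
\item[(ii)] For the format $UV^T$, the least possible count is $r^{\max(\mu+\nu,\,\omega(\nu))+o(1)}$. It remains so if all formats with a core of at most $(1-\delta)r^2$ parameters are allowed.
\item[(iii)] For the format $QV^T$ with $Q^TQ=I$, it is $r^{\max(\mu+\nu,\,\omega(\mu))+o(1)}$.
\end{enumerate}
\end{theorem}
{\sc proof.}
Forming $AX$, $Y^T\!A$ and $Y^T\!AX$ costs $O(mn\log r)$. For a matrix with $O(r)$ rows and columns, a maximal independent set of columns and a full-rank factorization can be found with $r^{\omega+o(1)}$ operations~\cite{imh}. If $Y^T\!AX=F_1F_2$ is such a factorization, its pseudoinverse is $F_2^T(F_2F_2^T)^{-1}(F_1^TF_1)^{-1}F_1^T$. This proves (i).

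Multiplying the core into $Y^T\!A$ gives the upper bound in (ii). For (iii), form the Gram matrix of $AX$ and use it to select a basis among the columns of $AX$. Orthonormalize this basis by a recursive Cholesky factorization of its Gram matrix, obtaining $Q$, and set $V^T=(Q^T\!AX)(Y^T\!AX)^\dagger Y^T\!A$. These steps cost $r^{\omega(\mu)+o(1)}$.

The lower bounds $r^{\omega(\nu)-o(1)}$ and $r^{\omega(\mu)-o(1)}$ follow from Theorems~\ref{thm:two}, \ref{thm:core} and~\ref{thm:orth}. Finally, suppose an algorithm always reads fewer than $mn/2$ entries. On input $0$ it returns $0$ with probability at least $4/5$, and some entry is read with probability less than $1/2$. If that entry is changed to $1$, it still returns $0$ with probability greater than $3/10$. This violates the guarantee, so $mn/2$ operations are also necessary.
\qed

\medskip
If $\omega=2$, then~\eqref{eq:omega} shows that all three exponents equal $\mu+\nu$. If $\omega>2$, take $\mu=\nu=\omega/2$. GN then costs $n^{2+o(1)}$, whereas by~\eqref{eq:omega} two factors cost at least $n^{(\omega+4)/3-o(1)}$. Two-factor methods therefore match the exponent in (i) for all $\mu,\nu$ if and only if $\omega=2$. In particular, a separation of exponents cannot be proved without proving $\omega>2$.

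There is also a consequence for classical flop counts. Suppose a two-factor algorithm reproduced rank $r$ with $O(r)$ columns at the cost $O(mn\log n+r^3)$ of~\cite{nak}. Take $\mu=\nu=3/2$. Theorem~\ref{thm:two} and~\eqref{eq:omega} would turn it into a matrix multiplication algorithm with exponent at most $18/7\approx2.57$, well below Strassen's $2.81$. Such a cost is possible, but any algorithm that achieves it contains a fast matrix multiplication method.

\subsection{The trade-off between core size and cost}
\begin{theorem}
Fix $0<\eta\leq2$, and let $d=\lceil r^\eta\rceil$ and $j=\lceil\sqrt d\,\rceil$. Consider algorithms that reproduce rank $r$ with storage at most $mn/4$ and a core of at most $r^2-d$ parameters. The least possible value of $T$ is
\[
\RR(n,j,j)\,r^{o(1)} .
\]
\end{theorem}
{\sc proof.}
Apply Theorem~\ref{thm:core} with $k=\lceil n/2\rceil$. Since $\Lambda=O(\log r)$, we have $k':=k-\lfloor24\Lambda r\rfloor\geq n/4$ for large $r$, and $\alpha\gamma\geq j^2r^{-o(1)}$. By symmetry and~\eqref{eq:sub},
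\[
16T^2\geq\RR(k',\alpha,\gamma)\,\RR(k',\gamma,\alpha)\geq\RR(k'^2,\alpha\gamma,\alpha\gamma)\geq\RR(n^2,j^2,j^2)\,r^{-o(1)} .
\]
Both $\RR(n^2,j^2,j^2)$ and $\RR(n,j,j)^2$ equal $j^{2\omega(2\nu/\eta)+o(1)}$. This proves the lower bound.

For the upper bound, start from~\eqref{eq:cross}. For almost every $A\in\M$, both $A_{11}$ and its leading $j\times j$ block $D$ are invertible. Let $U$ consist of the first $r$ columns of $A$, and compute
\[
V^T=\diag(D^{-1},I_{r-j})\begin{bmatrix}A_{11}&A_{12}\end{bmatrix}.
\]
This takes one inversion of size $j$ and one product with dimensions $n,j,j$. If $W_0$ consists of the first $r$ columns of $V^T$, then $A=UW_0^{-1}V^T$. The leading $j\times j$ block of $W_0$ is the identity, so the core $W_0^{-1}$ depends on only $r^2-j^2\leq r^2-d$ parameters.
\qed

\medskip
With classical multiplication, this construction spends about $2n$ flops for each parameter that it removes. It is only claimed to reproduce rank $r$. For algorithms that must satisfy~\eqref{eq:rel} on all inputs with a constant $K$, Theorem~\ref{thm:exp} locates the threshold to within a constant factor, between $(1-\delta)r^2$ and the $O(r^2)$ parameters of GN.

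\end{document}
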